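# The Order of Influence Analysis Required for Robustness in Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Second order influence analysis has been proposed as a remedy when the influence function misjudges the robustness of a minimum divergence estimator. We ask how high the order must be when the parameter has dimension $p$. An analysis of order $m$ replaces a functional by a polynomial of degree $m$ in the distribution. We therefore study the smallest maximum bias $B_m(\epsilon)$ that a single such polynomial can have over the $\epsilon$-contamination neighbourhoods of a model.

Under an information bound and a condition on the size of the parameter set, we prove that $B_m(\epsilon)\ge c\min\{1,\epsilon\sqrt p/m\}$. This is sharp: in a binary regression model with a well spread design, the exact rate for $\epsilon\le1/2$ is $\min\{1,\epsilon(1+\sqrt p/m)\}$. For a bounded normal mean with unknown, well conditioned covariance, the order needed to bring the bias down to a large fixed multiple of a small fixed $\epsilon$ is proportional to $p$, up to a factor $\sqrt{\log p}$. For known covariance, kernels of polynomial size, $\epsilon\le1/16$ and $m\epsilon$ at least logarithmic, the smallest bias is $\min\{1,\epsilon+\sqrt{\epsilon p/m}\}$ up to logarithmic factors.

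## 1. Introduction

Since Hampel (1974), robustness has usually been assessed through the influence function. Minimum divergence estimators do not fit this assessment. The minimum Hellinger distance estimator (Beran, 1977) resists outliers, although it has the influence function of maximum likelihood.

Ghosh et al. (2017) showed that the discrepancy runs through the $S$-divergence family. The influence function depends only on the tuning parameter $\alpha$, while the observed robustness depends strongly on the second parameter $\lambda$. Following Lindsay (1994), they added a second order term to the bias approximation and obtained better predictions for a scalar parameter. This raises a general question: can an influence analysis of order two, or of any bounded order, account for the robustness that the first order misses?

Only the two extreme cases appear to be understood. At the first order, the information standardised gross error sensitivity of a $p$-dimensional estimator is at least $\sqrt p$ (Hampel et al., 1986). Without a restriction on the order, minimum distance functionals and depth estimators can have a bias free of $p$ (Donoho and Liu, 1988; Chen et al., 2018). He and Simpson (1993), the closest earlier work, identified this gap between locally linear and unrestricted functionals.

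Higher order expansions have been developed for the risk of one-dimensional M-estimators (Ruckdeschel, 2010) and for semiparametric bias reduction (Robins et al., 2008). We know of no results on how much of the gap can be closed at a given order. We prove four.

1. In every model satisfying Assumptions (OB1) and (OB2) with fixed constants, a bias of order $\epsilon$, for small $\epsilon$, requires an order of at least a multiple of $\sqrt p$ (Theorem 3.2).
2. In a binary regression model with a well spread design, the bound is attained up to constants, at every order and every $\epsilon\le1/2$ (Theorem 4.1).
3. For a bounded normal mean with unknown, well conditioned covariance, the required order at a small fixed $\epsilon$ lies between multiples of $p/\sqrt{\log p}$ and $p$ (Corollary 5.3).
4. For known covariance and kernels of polynomial size, we find the smallest bias up to logarithms when $\epsilon\le 1/16$ and $m\epsilon$ is at least logarithmic (Theorem 6.1).

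The first three results allow influence functions of any size, which may depend on $\epsilon$ and $p$. The lower bounds come from contaminating with many point masses whose sizes range over many scales.

Several ingredients are borrowed. Integration by parts against a prior comes from the van Trees inequality (Gill and Levit, 1995). Correlating an output with individual scores is used in tracing arguments (Dwork et al., 2015). Chebyshev polynomials in the masses of atoms occur in Wu and Yang (2019), and multiplicities at many scales occur in approximate degree bounds (Aaronson and Shi, 2004; Bun et al., 2020). The hidden direction construction of Section 5 follows Diakonikolas et al. (2017, 2019).

Section 2 formulates the problem and Section 3 gives the general bound. Sections 4, 5 and 6 treat the three specific models, and Section 7 describes what remains open. Throughout, $|\cdot|$ is the Euclidean norm and $\delta_x$ is the point mass at $x$. The letters $c,C$ denote positive absolute constants which may change from line to line.

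## 2. Functionals of Finite Order and Their Bias

Let $\{F_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be a model with densities $f_\theta$ on a sample space $\mathcal X$, and let $0<\epsilon<1$. The maximum bias of a functional $T$ is
$$B(T,\epsilon)=\sup_{\theta\in\Theta}\,\sup_Q\,\bigl|T\bigl((1-\epsilon)F_\theta+\epsilon Q\bigr)-\theta\bigr|,$$
where $Q$ ranges over all probability measures. If there is a nuisance parameter, the supremum runs over it as well.

**Definition 2.1.** The class $\mathcal P_m$ of functionals of order $m$ consists of the maps
$$T(G)=\int k\,dG^{\otimes m},$$
where the kernel $k:\mathcal X^m\to\mathbb R^p$ is bounded and measurable. We put
$$B_m(\epsilon)=\inf_{T\in\mathcal P_m}B(T,\epsilon).$$

The kernel may always be taken symmetric. For signed measures $H$ of mass one and $h$ of mass zero,
$$T(H+h)=\sum_{j=0}^m\binom mj\int k\,d\bigl(h^{\otimes j}\otimes H^{\otimes(m-j)}\bigr).\tag{1}$$
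Thus $\mathcal P_m$ is exactly the class of von Mises expansions that stop at order $m$ and have bounded influence functions.

Boundedness costs nothing. The value $k(x_1,\dots,x_m)$ of a symmetric kernel can be recovered by interpolating the polynomial $a\mapsto T(F_\theta+\sum a_i(\delta_{x_i}-F_\theta))$ on $\{a_i\ge0,\ \sum a_i\le\epsilon\}$. A finite maximum bias therefore forces a bounded kernel.

The quantity $B_m$ has two interpretations. First, any functional $T_0$ and any $T\in\mathcal P_m$ satisfy
$$\sup|T-T_0|\ge B_m(\epsilon)-B(T_0,\epsilon),\tag{2}$$
where the supremum is over the union of the neighbourhoods. So a functional whose bias is well below $B_m(\epsilon)$ has no accurate description of order $m$ on that set. Second, $T(G)$ is the expectation of the estimator $k(X_1,\dots,X_m)$. Hence $B_m(\epsilon)$ is the minimax bias at sample size $m$, with no restriction on the variance.

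**Remark 2.1.** The analysis of Ghosh et al. (2017, Section 6) uses one contaminating point $y$. By Markov's polynomial inequality, a predicted bias curve of degree $m$ with initial slope $T'(y)$ reaches at least $\epsilon|T'(y)|/(2m^2)$ in norm on $[0,\epsilon]$. With $\sup_y|T'(y)|\ge\sqrt p$, this rules out only orders below $p^{1/4}$. The sharp bounds need many contaminating points at once.

## 3. A Lower Bound under General Parametric Models

Let $\Theta$ be closed and convex. We make the following assumptions, for some $\rho,K>0$.

**(OB1)** There is a Lipschitz probability density $w$ on $\mathbb R^p$, with compact support in $\Theta$, such that $\int|\nabla w|\le p/\rho$.

**(OB2)** The map $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$. There is a distribution $\bar F$ with density $\bar f$ such that $\int|\nabla f_\theta|^2/\bar f\le Kp$ for all $\theta\in\Theta$.

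If $\Theta$ contains a ball of radius $2\rho$ about $\theta_0$, then (OB1) holds with $w\propto(2\rho-|\theta-\theta_0|)_+$. When $\bar f=f_\theta$, the integral in (OB2) is the trace of the Fisher information.

For an integer $r\ge1$, define the polynomial $g_r$ of degree $r-1$ by
$$g_r(\sin^2y)=\frac{\sin(2r-1)y}{(2r-1)\sin y}=\frac1{2r-1}\sum_{|l|<r}\cos2ly.$$
These formulas and the inequality $|\sin ly|\le|l\sin y|$ give, for $0\le z\le1$,
$$g_r(0)=1,\qquad z\,g_r(z)^2\le(2r-1)^{-2},\qquad 0\le1-g_r(z)\le\min\{2,r^2z\}.\tag{3}$$

The next lemma is a Markov inequality in many variables. The degree enters it linearly rather than quadratically.

**Lemma 3.1.** *Let $r\ge1$ and $0<b\le1/2$, and let $J$ be sufficiently large in terms of $r$ and $b$. Let $R_1,\dots,R_J$ be real functions on*
$$\Delta=\Bigl\{a\in[0,\infty)^J:\sum a_i\le1\Bigr\}$$
*with $\sum R_i^2\le M^2$. Suppose that, for each $i$ and each choice of the other coordinates with sum at most $1/2$, some polynomial $\tilde R$ of degree at most $r$ satisfies*
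$$\tilde R(0)=0,\qquad\tilde R'(0)\ge D>0,\qquad|R_i(a)-\tilde R(a_i)|\le\eta\sqrt{a_i}\quad(0\le a_i\le b).$$
*Then $D\sqrt b/(2r)\le\sqrt8\,M+\eta$.*

**Proof:** Put $n=2r-1$ and $z_j=\sin^2\{(2j-1)\pi/(2n)\}$ for $1\le j\le r$. Lagrange interpolation gives $g(0)=\sum\ell_jg(z_j)$ for every polynomial $g$ of degree below $r$, and $\ell_j$ has sign $(-1)^{j-1}$.

Since $g_r(z_j)=(-1)^{j-1}/(n\sqrt{z_j})$, the numbers $\omega_j=|\ell_j|/(n\sqrt{z_j})$ sum to one. The Cauchy–Schwarz inequality then gives
$$g(0)^2\le n^2\sum_j\omega_jz_j\,g(z_j)^2.\tag{4}$$

Let $a_1,\dots,a_J$ be independent, each equal to $bz_j$ with probability $\omega_j/(4Jbz_j)$ and to zero otherwise. This is possible for large $J$, and $Ea_i=1/(4J)$. The event $\mathcal E_i=\{\sum_{l\ne i}a_l\le1/2\}$ has probability at least $1/2$, and it implies $a\in\Delta$.

Fix the other coordinates in $\mathcal E_i$ and write $\tilde R(bz)=bz\,g(z)$. By (4), $E\tilde R(a_i)^2\ge bD^2/(4Jn^2)$. Minkowski's inequality gives
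$$E\bigl[R_i(a)^2\mid a_l,\ l\ne i\bigr]\ge\frac1{4J}\Bigl(\frac{D\sqrt b}n-\eta\Bigr)_+^2.$$
Consequently $M^2\ge\sum_iE[1_{\mathcal E_i}R_i^2]\ge\frac18(D\sqrt b/n-\eta)_+^2$. ∎

**Theorem 3.2.** *Assume (OB1) and (OB2).*

*(a) For every $m\ge1$,*
$$B_m(\epsilon)\ge\min\Bigl\{\frac\rho2,\ \frac{\epsilon}{16m}\sqrt{\frac pK}\Bigr\}.$$

*(b) Let $T\in\mathcal P_m$ have a kernel with $|k|\le V$, and put $r=\lceil\log_2(2+100\,mV\sqrt{K/p})\rceil$. If $r\le m\epsilon$, then*
$$B(T,\epsilon)\ge\min\Bigl\{\frac\rho2,\ \frac1{75}\sqrt{\frac{\epsilon p}{Kmr}}\Bigr\}.$$

**Proof:** Let $T\in\mathcal P_m$ have $B=B(T,\epsilon)\le\rho/2$. For $a\in\Delta$ and $x\in\mathcal X^J$, put
$$G=(1-\epsilon)F_\theta+\epsilon\Bigl\{\bar F+\sum_ia_i(\delta_{x_i}-\bar F)\Bigr\},\qquad\tau(\theta,a,x)=T(G).$$
Then $|\tau-\theta|\le B$. Integration by parts gives, for every $a$ and $x$,
$$\int w\,\mathrm{div}_\theta\tau\,d\theta=p-\int(\tau-\theta)^T\nabla w\,d\theta\ge p/2.\tag{5}$$

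Write $u_\theta=\nabla f_\theta/\bar f$, so that $\int u_\theta\,d\bar F=0$. Draw $\theta$ from $w$ and $X_1,\dots,X_J$ from $\bar F$, all independently, and define
$$R_i(a)=E\bigl[(\tau(\theta,a,X)-\theta)^Tu_\theta(X_i)\bigr].$$
For a unit vector $\xi\in\mathbb R^J$, (OB2) gives
$$\sum\xi_iR_i\le B\,E\Bigl|\sum\xi_iu_\theta(X_i)\Bigr|\le B\sqrt{Kp}.$$
So Lemma 3.1 may be used with $M=B\sqrt{Kp}$.

Each $R_i$ is a polynomial of degree at most $m$. At $a_i=0$ the measure $G$ does not involve $X_i$, so $R_i=0$. At such a point (1) gives
$$\frac{\partial\tau}{\partial a_i}=\epsilon m\int k\,d\{(\delta_{X_i}-\bar F)\otimes G^{\otimes(m-1)}\}.$$
Take the inner product with $u_\theta(X_i)$ and integrate over $X_i$. Since $u_\theta\bar f=\nabla f_\theta$, the result is $\frac\epsilon{1-\epsilon}\mathrm{div}_\theta\tau$. By (5), $\partial R_i/\partial a_i\ge D:=\epsilon p/2$ at $a_i=0$. Part (a) follows from Lemma 3.1 with $r=m$, $b=1/2$ and $\eta=0$.

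For (b), let $b=r/(4em\epsilon)\le1/2$, and let $\tilde R$ be the Taylor polynomial of degree $r$ of $R_i$ in $a_i$. By (1), the coefficient of $a_i^j$ is at most $\binom mj(2\epsilon)^jV\sqrt{Kp}$ in absolute value. For $j>r$ and $a_i\le b$,
$$\binom mj(2\epsilon a_i)^j\le\Bigl(\frac{a_i}{2b}\Bigr)^j\le2^{-j}\sqrt{a_i/b}.$$
We may therefore take $\eta=2^{-r}V\sqrt{Kp/b}$. The choice of $r$ ensures $\eta\le D\sqrt b/(4r)$. The lemma now gives $\sqrt8\,B\sqrt{Kp}\ge D\sqrt b/(4r)$, which implies (b). ∎

**Example 3.1 (Exponential families).** Let $f_\theta=\exp\{\theta^Ts-A(\theta)\}f_0$, and let $\Theta$ be the unit ball. Suppose that $c_0I\preceq\nabla^2A\preceq I$ for $|\theta|\le2$. With $c_0$ free of $p$, this covers normal means, independent $\pm1$ variables, and independent Poisson counts with means $e^{\theta_i-2}$. Here
$$\int\frac{|\nabla f_\theta|^2}{f_0}=e^{A(2\theta)-2A(\theta)}\bigl\{\mathrm{tr}\,\nabla^2A(2\theta)+|\nabla A(2\theta)-\nabla A(\theta)|^2\bigr\}\le2ep.$$
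With $K=2e$ and $\rho=1/2$, Theorem 3.2 gives $B_m(\epsilon)\ge1/4$ whenever $m\le\epsilon\sqrt p/10$.

Compare the minimum $S$-divergence functional with $\alpha=0$ and $\lambda=-1/2$, which minimises the Hellinger distance. As in Donoho and Liu (1988), the triangle inequality shows that its value $\theta'$ under contamination satisfies $\int(\sqrt{f_{\theta'}}-\sqrt{f_\theta})^2\le8\epsilon$. This integral is at least
$$2\bigl(1-e^{-c_0|\theta'-\theta|^2/8}\bigr)\ge c_0|\theta'-\theta|^2/8.$$
The maximum bias is therefore at most $8\sqrt{\epsilon/c_0}$ in every dimension. By (2), every approximation of order $m\le\epsilon\sqrt p/10$ errs somewhere by at least $1/4-8\sqrt{\epsilon/c_0}$. For small $\epsilon$, this error exceeds the whole bias that the approximation is meant to predict.

## 4. The Exact Rate under a Discrete Model

Fix design points $z_1,\dots,z_N\in\mathbb R^p$, with $N=600p$. An observation consists of a uniform index $i$ and a response $y=\pm1$, with
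$$f_\theta(i,y)=\frac{1+y\,\theta^Tz_i}{2N},\qquad\Theta=\{\theta:\max_i|\theta^Tz_i|\le1\}.$$
We call the design *well spread* if
$$\frac1N\sum_{i=1}^Nz_iz_i^T=I,\qquad\frac1N\sum_{i\in S}z_iz_i^T\preceq\frac18I\quad\text{whenever }|S|\le p.\tag{6}$$

Such designs exist for every $p$. For an $n\times p$ standard Gaussian matrix with $n\ge p$, each of the events $s_{\max}>\sqrt n+\sqrt p+t$ and $s_{\min}<\sqrt n-\sqrt p-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t^2=2p\log(2400e)$. Apply the bounds to an $N\times p$ matrix and to its at most $(600e)^p$ submatrices with $p$ rows. With positive probability, the full matrix has $s_{\min}\ge19\sqrt p$ and every submatrix has $s_{\max}\le6.2\sqrt p$. Standardising the rows then gives (6).

**Theorem 4.1.** *For a well spread design, all $p,m\ge1$ and all $0<\epsilon\le1/2$,*
$$c\min\Bigl\{1,\ \epsilon\Bigl(1+\frac{\sqrt p}m\Bigr)\Bigr\}\le B_m(\epsilon)\le C\min\Bigl\{1,\ \epsilon\Bigl(1+\frac{\sqrt p}m\Bigr)\Bigr\}.$$

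**Proof:** We begin with the upper bound. By (6), $|\theta|\le1$ on $\Theta$, so $B_m\le1$. Define the affine functions of $G$
$$q_i=\frac{G(i,1)+G(i,-1)-(1-\epsilon)/N}{\epsilon},\qquad d_i=\frac{G(i,1)-G(i,-1)}{1-\epsilon}.$$
At $G=(1-\epsilon)F_\theta+\epsilon Q$, the vector $q$ is the distribution of the index under $Q$. Moreover $|d_i-\theta^Tz_i/N|\le2\epsilon q_i$.

We downweight the over-represented design points by the polynomial $g_r$, setting
$$A_r=\frac1N\sum_ig_r(q_i)z_iz_i^T,\qquad s_r=\sum_ig_r(q_i)\,d_iz_i.$$
For a unit vector $v$, the Cauchy–Schwarz inequality and (3) give
$$|v^T(s_r-A_r\theta)|\le2\epsilon\Bigl\{\sum_iq_i\,g_r(q_i)^2(v^Tz_i)^2\Bigr\}^{1/2}\le\frac{2\epsilon\sqrt N}r.$$

If $r\le\sqrt p$, then by (3) the numbers $(1-g_r(q_i))/2$ lie in $[0,1]$ and sum to at most $p$. Such a vector is a convex combination of indicators of sets with at most $p$ elements. So (6) gives $\|I-A_r\|\le1/4$. Also $A_1=I$.

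For the powers of two $r\le\sqrt p$, define
$$T_1=s_1,\qquad T_r=s_r+(I-A_r)T_{r/2}.$$
By induction, $T_r$ is a polynomial in $G$ of degree at most $2r-1$. The identity
$$T_r-\theta=(s_r-A_r\theta)+(I-A_r)(T_{r/2}-\theta)$$
gives, again by induction, $|T_r-\theta|\le4\epsilon\sqrt N/r$. The largest such $r$ with $2r-1\le m$ is at least $\min\{m/4,\sqrt p/2\}$. This proves the upper bound.

For the lower bound, (OB2) holds with $\bar f=f_0$ and $K=1$. To verify (OB1), take $w\propto\prod_i\cos^2(\pi\theta^Tz_i/2)$ on $\Theta$, and put $\phi(s)=-2\log\cos(\pi s/2)$. Integration by parts gives
$$\int\frac{|\nabla w|^2}w=\sum_i|z_i|^2\,E_w\phi''(\theta^Tz_i).$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). For $z_i\neq0$, the density of $s=\theta^Tz_i$ is therefore $\cos^2(\pi s/2)$ times a nonincreasing function of $|s|$. Since $\phi''$ increases with $|s|$,
$$E_w\phi''(\theta^Tz_i)\le\int_{-1}^1\phi''(s)\cos^2(\pi s/2)\,ds=\pi^2.$$
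Thus $\int|\nabla w|\le\pi\sqrt{Np}$, and (OB1) holds with $\rho=1/(\pi\sqrt{600})$. Theorem 3.2 gives $B_m\ge c\min\{1,\epsilon\sqrt p/m\}$.

Finally, the identity $p=-\int\theta^T\nabla w$ shows that $\Theta$ contains a point of norm at least $\rho$. By convexity it contains a point $\theta$ of norm $\rho\epsilon$. The total variation distance between $F_\theta$ and $F_0$ is at most $|\theta|/2\le\epsilon/(1-\epsilon)$. Hence $(1-\epsilon)\max(f_\theta,f_0)$ has mass at most one, and the two neighbourhoods intersect. This gives $B_m\ge\rho\epsilon/2$. ∎

## 5. The Normal Model with Unknown Scatter

The order $\sqrt p$ is not always sufficient. To show this we must control the influence functions of all orders together.

### 5.1. An Inequality for Higher Order Influence Functions

**Lemma 5.1.** *Let $F$ be a probability measure, let $m\ge1$, and put $L=\log(2m^3)$. There is a random probability measure $H\ge F/2$ with the following property. Suppose $P\in\mathcal P_m$ satisfies $|P(Q)|\le B$ for every probability measure $Q$. Then there are bounded functions $\bar\psi_j$ such that*
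$$E\,P(H+h)=\sum_{j=0}^m\int\bar\psi_j\,dh^{\otimes j}$$
*for every finite signed measure $h$ of mass zero, and*
$$\|\bar\psi_j\|_{L^2(F^{\otimes j})}\le11B\Bigl(\frac{26\,m\sqrt L}j\Bigr)^j,\qquad1\le j\le m.$$

**Proof:** Put $a_0=1/(4m^3)$. Let $\Pi=\{a_i\}$ be a Poisson process on $[a_0,1/2]$ with intensity $da/(4La^2)$. The expected sum of its points is $1/4$, so $\mathcal E=\{\sum a_i\le1/2\}$ has probability at least $1/2$. Attach independent locations $X_i\sim F$ to the points, and put
$$H_\Pi=F+\sum_ia_i(\delta_{X_i}-F).$$
Let $H$ have the law of $H_\Pi$ given $\mathcal E$.

If $k$ is the symmetric kernel of $P$, define
$$\psi_j^H(x_1,\dots,x_j)=\binom mj\int k\,d\bigl\{(\delta_{x_1}-F)\otimes\cdots\otimes(\delta_{x_j}-F)\otimes H^{\otimes(m-j)}\bigr\}.$$
By (1), the stated expansion holds with $\bar\psi_j=E\psi_j^H$.

Fix masses $a_i$ with sum at most one. Regard $W=P(H_\Pi)$ as a function of the independent locations. Its Hoeffding components are
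$$W_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,W,$$
where $E_i$ integrates out $X_i$. They are orthogonal, so
$$\sum_{|S|=j}E|W_S|^2\le B^2.\tag{7}$$

As a function of $a_S=(a_i)_{i\in S}$, the component $W_S$ is a polynomial of total degree at most $m$. It vanishes if any of these masses is zero. Therefore
$$W_S=\Bigl(\prod_{i\in S}a_i\Bigr)\,g_{\Pi\setminus S}(a_S),$$
where $g_{\Pi\setminus S}$ is a polynomial of degree at most $m-j$ with values in $L^2(F^{\otimes j};\mathbb R^p)$. The function $\psi_j^H$ is centred in each argument. So (1) shows that, for any configuration $\Pi'$ of remaining masses,
$$g_{\Pi'}(0)=j!\,E\bigl[\psi_j^{H_{\Pi'}}\mid\Pi'\bigr].\tag{8}$$

Let $I_j=[a_0,1/(2j)]$. In (7), keep only the sets $S$ whose masses lie in $I_j$ and whose complement has total mass at most $1/2$. If such a set exists, the total mass is at most one. The restricted sum is thus at most $B^2$ for every realisation of $\Pi$.

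The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for a Poisson process with intensity $\Lambda$ and $\Phi\ge0$,
$$E\sum_{S\subseteq\Pi,\,|S|=j}\Phi(S,\Pi\setminus S)=\frac1{j!}\int E\,\Phi(a,\Pi)\,\Lambda^{\otimes j}(da).$$
Applied to the restricted sum, it gives
$$B^2\ge\frac1{j!\,(4L)^j}\,E\Bigl[1_{\mathcal E}\int_{I_j^j}\|g_\Pi(a)\|^2\,da\Bigr].\tag{9}$$

It remains to compare the integral with $\|g_\Pi(0)\|^2$. The length $\ell$ of $I_j$ is at least $1/(4j)$, and $a_0/\ell\le m^{-2}$. Write $1+2a_0/\ell=\cosh y$, so that $0\le y\le2/m$. The Legendre polynomial of degree $l$ is at most $e^{ly}$ at $\cosh y$. Hence the orthonormal polynomial of degree $l$ on $I_j$ has square at most $4j(2l+1)e^{4l/m}$ at zero.

Expand a polynomial $g$ of degree at most $m-j$ in products of these polynomials. The Cauchy–Schwarz inequality gives $\|g(0)\|^2\le K_j\int_{I_j^j}\|g\|^2$, where
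$$K_j=e^4(8j)^j\sum_{l_1+\dots+l_j\le m-j}\ \prod_i(l_i+1)=e^4(8j)^j\binom{m+j}{2j}\le e^4\Bigl(\frac{8e^2m^2}j\Bigr)^j.$$
Combining this with (8), (9), Jensen's inequality and $\Pr(\mathcal E)\ge1/2$, we obtain
$$\|\bar\psi_j\|^2\le\frac{2B^2(4L)^jK_j}{j!}\le2e^4B^2\Bigl(\frac{32e^3Lm^2}{j^2}\Bigr)^j.\qquad∎$$

### 5.2. The Order Required for the Mean

We now estimate $\theta$ in the model
$$\{N_p(\theta,\Sigma):|\theta|\le1,\ I/2\preceq\Sigma\preceq I\},$$
with $\Sigma$ as a nuisance parameter. The upper bound below is essentially the known rate of the Tukey median (Chen et al., 2018). The lower bound is the new assertion.

**Theorem 5.2.** *In this model, for all $p,m\ge1$ and $0<\epsilon\le1/4$,*
$$c\min\Bigl\{\sqrt\epsilon,\ \epsilon\Bigl(\frac p{m\sqrt{\log2m}}\Bigr)^{1/4}\Bigr\}\le B_m(\epsilon)\le C\Bigl(\epsilon+\sqrt{\frac pm}\Bigr).$$

**Proof:** We first construct a perturbation that moves the mean of the clean distribution but leaves the first three moments of the mixture unchanged.

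Let $1\le s\le(4\epsilon)^{-1/2}$, and put
$$\kappa=\frac{\epsilon}{2(1-\epsilon)},\qquad\mu=\kappa s,\qquad\gamma=\kappa(2+\kappa)s^2.$$
Then $\kappa\le1/6$ and $\mu^2\le\gamma\le2\epsilon s^2\le1/2$. Let $b>0$ solve $b-1/b=4+6\kappa+2\kappa^2$. Let $U$ be the mean zero variable with values $b$ and $-1/b$, and put $Y=s(U-1)$. Then $|Y|\le5s$, and
$$EY=-s,\qquad EY^2=2s^2,\qquad EY^3=(6\kappa+2\kappa^2)s^3.$$

With $Z$ an independent standard normal variable, define the function $\phi$ by the identity of measures
$$\epsilon\,\phi\cdot N(0,1)=(1-\epsilon)N(\mu,1-\gamma)+\tfrac\epsilon2\,\mathrm{Law}(Y+Z)-\bigl(1-\tfrac\epsilon2\bigr)N(0,1).\tag{10}$$
It is square integrable under $N(0,1)$. Let $He_l$ be the monic Hermite polynomials, and put $c_l=E[\phi(Z)He_l(Z)]$. Then $c_0=0$, and
$$c_l=\frac{1-\epsilon}\epsilon\,\gamma^{l/2}He_l(\mu/\sqrt\gamma)+\frac12EY^l,\qquad l\ge1.$$
Substitution gives $c_1=c_2=c_3=0$.

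Cramér's inequality $|He_l(x)|\le1.09\sqrt{l!}\,e^{x^2/4}$ gives, for $l\ge4$,
$$c_l^2/l!\le18s^42^{2-l}+(25s^2)^l/l!.$$
Consequently $\Gamma(t)=\sum_{l\ge4}c_l^2t^l/l!$ satisfies
$$|\Gamma(t)|\le C(s^2t)^4e^{25s^2|t|},\qquad|t|\le1.\tag{11}$$

Next we hide the perturbation in a random direction. Let $F=N_p(0,I)$, and let $v,v'$ be independent uniform unit vectors, with $t=v^Tv'$. Put
$$dh_v=\phi(v^Tx)\,dF,\qquad\Phi_j(x_1,\dots,x_j)=E_v\Bigl[v\prod_{i=1}^j\phi(v^Tx_i)\Bigr].$$
By Mehler's formula, $\int\phi(v^Tx)\phi(v'^Tx)\,dF=\Gamma(t)$. Thus $\|\Phi_j\|^2_{L^2(F^{\otimes j})}=E[t\,\Gamma(t)^j]$.

The even moments of $t$ are at most those of $N(0,1/p)$. So (11) and the Cauchy–Schwarz inequality give
$$\|\Phi_j\|^2\le\sqrt2\,(Cs^8)^j\Bigl(\frac{8j}p\Bigr)^{2j}\exp\Bigl(\frac{625j^2s^4}p\Bigr).$$
If $ms^4\le p$, it follows that
$$\|\Phi_j\|\le(C_1s^4j/p)^j,\qquad1\le j\le m,\tag{12}$$
for an absolute constant $C_1\ge1$.

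Now let $T\in\mathcal P_m$ have maximum bias $B$. The functional $P(Q)=T((1-\epsilon)F+\epsilon Q)$ lies in $\mathcal P_m$ and is bounded by $B$ on probability measures. Take $H$ from Lemma 5.1, independent of $v$. Write $H=(F+\Xi)/2$, where $\Xi$ is a probability measure. By (10),
$$(1-\epsilon)F+\epsilon(H+h_v)=(1-\epsilon)N_p(\mu v,\,I-\gamma vv^T)+\epsilon\,\frac{Q_v+\Xi}2,$$
where $Q_v$ is the law of $Yv$ plus an independent $N_p(0,I)$ vector. Hence $v^TP(H+h_v)\ge\mu-B$ for every $v$ and $H$.

Average over both. The term of order zero vanishes because $Ev=0$. Lemma 5.1 and (12) yield
$$\mu-B\le\sum_{j=1}^m\int\bar\psi_j^T\Phi_j\,dF^{\otimes j}\le11B\sum_{j\ge1}\Bigl(\frac{26C_1s^4m\sqrt L}p\Bigr)^j.$$
Choose
$$s=\min\Bigl\{(4\epsilon)^{-1/2},\ \Bigl(\frac p{312\,C_1m\sqrt L}\Bigr)^{1/4}\Bigr\}.$$
If $s\ge1$, all the conditions above hold and the last sum is at most $1/11$. This gives $B\ge\mu/2\ge\epsilon s/4$.

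If $s<1$, it is enough to show $B\ge\epsilon$. This holds because the neighbourhoods of $N_p(0,I)$ and $N_p(\theta,I)$ intersect when $|\theta|=2\epsilon$. The lower bound follows in both cases.

For the upper bound, let $G_m$ be the empirical distribution of $m$ observations from $G$. Let $k$ minimise, over $\vartheta$ in a finite $\epsilon$-net of the unit ball, the criterion
$$\sup_{|v|=1}\bigl|G_m\{x:v^T(x-\vartheta)\le0\}-1/2\bigr|.$$
With $N_p(\theta,\Sigma)$ in place of $G_m$, the criterion lies between $c|\vartheta-\theta|$ and $|\vartheta-\theta|$. This replacement changes it by at most $\epsilon+D_m$, where $D_m$ is the supremum of $|G_m-G|$ over half-spaces. Thus $c|k-\theta|\le3\epsilon+2D_m$. The Vapnik–Chervonenkis bound $ED_m\le C\sqrt{p/m}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) completes the proof. ∎

**Corollary 5.3.** *There are absolute constants $\beta_0$ and $c$ with the following property. For $\beta\ge\beta_0$ and $0<\epsilon\le c/\beta^2$, the least order $m^*$ with $B_{m^*}(\epsilon)\le\beta\epsilon$ in this model satisfies*
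$$\frac{c\,p}{\beta^4\sqrt{\log2p}}\le m^*\le\Bigl\lceil\frac p{\epsilon^2}\Bigr\rceil.$$

**Proof:** The upper bound of Theorem 5.2 gives the right-hand inequality. The condition on $\epsilon$ excludes the first term of the minimum in its lower bound. Hence $m^*\sqrt{\log2m^*}\ge cp/\beta^4$, which gives the left-hand inequality. ∎

## 6. Kernels of Moderate Size under the Location Model

The preceding lower bounds allow kernels that are exponentially large in $m$, with the exception of Theorem 3.2(b). When $k$ is meant as an estimator in its own right, polynomial size is a natural restriction. We show that Theorem 3.2(b) is then sharp up to logarithms.

**Theorem 6.1.** *Consider the model $\{N_p(\theta,I):|\theta|\le1\}$, and fix $a\ge1$. Let $B_{m,a}(\epsilon)$ be the infimum of $B(T,\epsilon)$ over $T\in\mathcal P_m$ with $|k|\le(mp)^a$. There are $c_a,C_a>0$ such that, for $\epsilon\le1/16$ and $m\epsilon\ge C_a\log(2mp)$,*
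$$c_a\min\Bigl\{1,\ \epsilon+\sqrt{\frac{\epsilon p}{m\log(2mp)}}\Bigr\}\le B_{m,a}(\epsilon)\le C\min\Bigl\{1,\ \epsilon\sqrt{\log\frac1\epsilon}+\sqrt{\frac{\epsilon p}m}\Bigr\}.$$

**Proof:** For the lower bound, apply Theorem 3.2(b) with the constants of Example 3.1. Combine it with the two-point bound $B\ge\epsilon$ used in Section 5.

For the upper bound, the zero kernel has bias one. The other term comes from the resilience principle of Steinhardt et al. (2018). Put
$$n_0=\lceil3m\epsilon\rceil\le m/4,\qquad R=\sqrt{n_0}\,\bigl\{\sqrt p+2\sqrt{n_0\log(1/\epsilon)}\bigr\}.$$
Call $S\subseteq\{1,\dots,m\}$ *stable* if $|S|\ge m-n_0$ and
$$\Bigl|\sum_{i\in J}(X_i-\bar X_S)\Bigr|\le R\quad\text{for all }J\subseteq S\text{ with }|J|\le n_0.$$
The means of two stable sets are each within $2R/m$ of the mean of their intersection. They are therefore within $4R/m$ of each other.

Put $t_0=\sqrt{2p/m}+2\sqrt\epsilon$ and $V_0=1+t_0+4R/m$. Let $k$ be the mean of the first stable set in a fixed ordering, provided that such a set exists and its mean has norm at most $V_0$. Otherwise let $k=0$. For $C_a$ large enough, $V_0\le C(1+\sqrt{p/m})\le(mp)^a$.

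Let $S_0$ index the uncontaminated observations. Let $\mathcal E$ be the event that $|S_0|\ge m-n_0$, that $S_0$ is stable, and that $|\bar X_{S_0}-\theta|\le t_0$. The first requirement fails with probability at most $e^{-m\epsilon}$, by Chernoff's bound.

Given such an $S_0$, each sum in the definition of stability is centred normal with covariance at most $n_0I$. It exceeds $R$ in norm with probability at most $\epsilon^{2n_0}$, and there are at most $(em/n_0)^{n_0}\le\epsilon^{-n_0}$ sums. The third requirement fails with probability at most $e^{-m\epsilon}$, by Gaussian concentration. Altogether $\Pr(\mathcal E^c)\le3e^{-m\epsilon}\le3\epsilon$.

The event $\mathcal E$ is unchanged when the uncontaminated observations are reflected about $\theta$. Hence $E[(\bar X_{S_0}-\theta)1_{\mathcal E}]=0$. On $\mathcal E$ we have $|k-\bar X_{S_0}|\le4R/m$. Therefore
$$|Ek-\theta|\le\frac{4R}m+3\epsilon(V_0+1)\le C\Bigl(\epsilon\sqrt{\log\frac1\epsilon}+\sqrt{\frac{\epsilon p}m}\Bigr).\qquad∎$$

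**Remark 6.1.** Averaging an estimator over subsamples of size $m$ reduces its variance and leaves its bias unchanged. Under the conditions of Theorem 6.1, and up to logarithms, such an average can reach a bias of order $\epsilon$ only when a subsample contains about $p$ outliers.

## 7. Concluding Remarks

Higher order influence analysis reduces the discrepancy observed by Lindsay (1994) and Ghosh et al. (2017), but no bounded order removes it in many dimensions. Under (OB1) and (OB2), an expansion of order $m$ improves on the first order barrier $\epsilon\sqrt p$ by at most a multiple of $m$, for small $\epsilon$. The binary regression model attains this improvement. The normal model with unknown scatter requires an order nearly proportional to $p$.

The bounds concern one polynomial used throughout $\Theta$. In Theorem 3.2 this set may be a ball whose radius is only a constant multiple of the bias. The bounds do not restrict estimators defined as minimisers or as roots of estimating equations. They restrict the finite order descriptions of those estimators.

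Two questions remain open. We have not removed the factor $\sqrt{\log p}$ in Corollary 5.3, nor found the dependence of $m^*$ on $\epsilon$. For a normal mean with known covariance and kernels of unrestricted size, our results place the required order, at a small fixed $\epsilon$, only between multiples of $\sqrt p$ and $p$.

## References

Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 51, 595–605.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5, 445–463.

Bun, M., Kothari, R. and Thaler, J. (2020). The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Theory of Computing*, 16(10).

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 46, 1932–1960.

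Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *Proc. SODA*.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 16, 552–586.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *Proc. FOCS*.

Ghosh, A., Harris, I. R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. *Bernoulli*, 23, 2746–2783.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

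Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, 69, 383–393.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.*, 21, 314–337.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 22, 1081–1114.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

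Ruckdeschel, P. (2010). Higher order expansion for the MSE of M-estimators on shrinking neighborhoods. arXiv:1006.0037.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Proc. ITCS*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 857–883.
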